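# Spurious Coupling in Approximate Learning of Dynamic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

EM for dynamic Bayesian networks is often made tractable by approximating the forward and backward messages as products over clusters of variables, as proposed by Boyen and Koller. We ask what this algorithm learns when the clusters really are independent. Inference is then exact at the true model, which is a fixed point of the algorithm. We show that this fixed point can be unstable. For two persistent chains joined by one superfluous arc, it is unstable in the limit of many training sequences whenever the parent is observed rarely enough, although it attracts exact EM. For a three-parameter binary model with bounded parameters, we obtain a global result: on every sufficiently sparse data set, and from most starting points, the algorithm reaches the strongest coupling permitted, whatever values were observed. We then consider the iterated approximations given by power expectation propagation. For every positive power, including loopy belief propagation, some independent binary model is unstable. For power zero, the structured mean-field method, the true model is always locally attracting in our setting.

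## 1 Introduction

When we model a complex process, we are often unsure whether one of its components influences another. A common practice is to include the arc in a *dynamic Bayesian network (DBN)* and let the data determine its strength. If there is no influence, we expect the learned parameters to say so.

With hidden variables, the parameters are usually learned by EM [5], whose inference step is intractable for large DBNs. Boyen and Koller [2], building on [3], replace each forward and backward message by a product of cluster marginals. They bound the resulting error in the *expected sufficient statistics (ESS)*, and find in experiments that approximate EM follows exact EM closely. They also point out that their bound does not compare the learned models, since a small error may lead EM to another local maximum. Later work improved the inference by iterating it [12], gave a convergent version of the resulting EM algorithm [10], and proved dimension-free smoothing bounds for a class of factorial models [14].

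In this paper, we examine the case that appears most favorable to the approximation: the clusters are truly independent, and learning starts next to the true model. At the true model the approximation makes no error. Nearby, its error is of first order in the hypothesized coupling. However, the pull of the data toward zero coupling is also of first order. The outcome therefore depends on the direction of the error, which a bound on its size does not reveal.

One might expect an algorithm that discards correlations to favor independence. We show that it can do the opposite. We compute the derivative of the approximate EM map for two clusters with known sensors. We use it to prove that the true model is unstable for a class of persistent chains, when the sensor of the putative parent reports rarely enough (Theorem 4). The threshold is independent of the sequence length and of the lookahead, and the chains may mix arbitrarily fast. For a constrained binary model and a single sparsely observed sequence, we follow the iteration to its end, which is a maximally coupled model (Theorem 6).

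We then ask whether better message passing removes the problem. Within the family of power expectation propagation methods [11, 17], with powers $\gamma\ge0$, the answer is sharp: only the variational method, $\gamma=0$, is locally attracted to every independent model in our setting (Theorem 8).

## 2 Preliminaries

The state is $X_t=(U_t,V_t)$, for $t=0,\dots,N$ with $N\ge2$, where each cluster takes finitely many values. The learner's network has one arc between the clusters, so that its transition matrix is
$$T_\theta\big((u,v),(u',v')\big)=P_\theta(u'\mid u,v)\,Q_\theta(v'\mid v).$$
Both tables are learned. In the true model $\theta^*$ the arc is superfluous: $U$ and $V$ are independent stationary chains, with positive transition matrices $P$ and $Q$.

At each time $t\ge1$ we see $Y_t=(Y^U_t,Y^V_t)$, produced by a separate sensor for each cluster. Both observation matrices have linearly independent rows. The sensor of $V$ reports independently with probability $q$, and otherwise returns a blank. The sensors and the initial distribution are known to the learner.

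Let $G_t(i,j)=T_\theta(i,j)\Pr[Y_t\mid X_t=j]$. The forward message $\tilde\alpha_t$ is the product of the two marginals of $\tilde\alpha_{t-1}G_t$, after normalization. The backward pass starts from a uniform message, computes $\hat\beta=G_t\tilde\beta_t$, and sets
$$\tilde\beta_{t-1}(u,v)\;\propto\;\Big(\sum_{v''}\omega^V(v'')\hat\beta(u,v'')\Big)\Big(\sum_{u''}\omega^U(u'')\hat\beta(u'',v)\Big).$$
In the *plain* algorithm the weights $\omega$ are uniform, so that we take ordinary marginals, as described in [2]. In the *weighted* algorithm they are the factors of $\tilde\alpha_{t-1}$; this is the single pass of loopy belief propagation described in [12]. The two-slice belief is
$$\tilde\psi_t(i,j)\propto\tilde\alpha_{t-1}(i)\,G_t(i,j)\,\tilde\beta_t(j).$$
With *lookahead* $w\in\{1,2,\dots,\infty\}$, we compute $\tilde\psi_t$ from the sequence truncated at $N_t=\min(t+w,N)$.

In the limit of many training sequences, the ESS are $S=\frac1N\sum_tE[\tilde\psi_t]$, where $E$ refers to the true model. Normalizing the family counts gives the next hypothesis $M(\theta)$. The map $M$ is smooth near $\theta^*$. At $\theta^*$ all messages are exact, so $E[\tilde\psi_t]$ is the true law of $(X_{t-1},X_t)$, and $M(\theta^*)=\theta^*$.

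Let $J$ be the derivative of $M$ at $\theta^*$. The true model is *locally attracting* if all eigenvalues of $J$ have modulus less than one, and *unstable* if some eigenvalue has modulus greater than one.

For a function $f$ of two slices, write $f_t=f(X_{t-1},X_t)$ and $\langle f,g\rangle=E[f_1g_1]$. We represent a direction in parameter space by the corresponding derivative $h$ of $\log T_\theta$. Let $\mathcal A^U$ consist of the functions $a(u,u')$ with $\sum_{u'}P(u,u')a(u,u')=0$ for all $u$, and define $\mathcal A^V$ likewise. Let $\mathcal B$ consist of the functions $b(v)$ with stationary mean zero; thus $b_t=b(V_{t-1})$. The space of directions is the orthogonal sum
$$\mathcal A^U\oplus\mathcal A^V\oplus\mathcal C,\qquad \mathcal C=\mathcal A^U\otimes\mathcal B .$$
The directions in $\mathcal C$ are those that couple the chains.

**Lemma 1** *For all directions $g,h$,*
$$\langle g,Jh\rangle=\frac1N\sum_tE\big[\partial_h\tilde\psi_t(g)\big],\tag{1}$$
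*where $\tilde\psi_t(g)$ is the mean of $g$ under $\tilde\psi_t$. If $q>0$, the derivative $J_{\rm ex}$ of exact EM with full lookahead is symmetric, with eigenvalues in $[0,1)$.*

**Proof.** The logarithm of a new table entry is the logarithm of a family count, minus a function of the parents. In the inner product with $g$, the function of the parents contributes zero. What remains is $\sum g\,\partial_hS$, which is (1).

For exact inference, $\partial_h\psi_t(g)=\sum_s\operatorname{Cov}(g_t,h_s\mid Y)$. Hence $J_{\rm ex}$ is symmetric. The $h_t$ are martingale differences, so
$$\langle h,J_{\rm ex}h\rangle=\tfrac1N E\operatorname{Var}\Big(\sum_th_t\,\Big|\,Y\Big)=\|h\|^2-\tfrac1N\operatorname{Var}E\Big[\sum_th_t\,\Big|\,Y\Big].\tag{2}$$
This is the missing-information formula of [5]. The last variance is the Fisher information in direction $h$. If it vanishes, the law of $(Y_1,Y_2)$ has derivative zero. By the rank assumption, so does the law of $(X_1,X_2)$, and therefore $h=0$. ∎

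We also use the standard forgetting properties of a hidden chain with a positive transition matrix [4, Section 4.3]. There are $K$ and $\xi<1$, depending only on that matrix, such that the following hold for every initial law, length and observation sequence.

- **(F1)** If $|f|,|g|\le1$, then $|\operatorname{Cov}(f_t,g_s\mid Y)|\le K\xi^{|t-s|}$. This includes the case of no observations.
- **(F2)** Deleting the observations at distance at least $d$ from $t$ changes the posterior of slices $t-1,t$ by at most $K\xi^d$ in total variation.

Below, the value of $K$ may change from line to line.

## 3 Local instability

The projection has a simple effect on small perturbations. Call a function of two slices *additive* if it is a function of $(u,u')$ plus a function of $(v,v')$. Let $\nu=\nu^U\otimes\nu^V$ be a law under which these two pairs are independent, and define
$$\Pi_\nu f=\nu^Vf+\nu^Uf-\nu f,$$
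where $\nu^V$ averages out $(v,v')$ and $\nu^U$ averages out $(u,u')$. This is Hájek's orthogonal projection onto the additive functions [8].

Fix $t$, and let $Y$ denote the observations up to $N_t$. For $s\ne t$ with $1\le s\le N_t$, define a law $\nu_s$ for $(X_{s-1},X_s)$ under the true model, as follows.

- For $s<t$, it is the posterior given $Y_1,\dots,Y_s$.
- For $s>t$ in the plain algorithm, it is the posterior given $Y_s,\dots,Y_{N_t}$, with a uniform prior on $X_{s-1}$.
- For $s>t$ in the weighted algorithm, it is the posterior given $Y$.

**Lemma 2** *At $\theta^*$,*
$$\partial_h\tilde\psi_t(g)=\operatorname{Cov}\Big(g_t,\;h_t+\sum_{s\ne t}(\Pi_{\nu_s}h)_s\;\Big|\;Y\Big).$$

**Proof.** By the chain rule, we may multiply one matrix $G_s$ at a time by $1+\varepsilon h$, and add the effects. The case $s=t$ gives the term $h_t$.

The projection of a product message does not depend on the weights. Changes in the weights therefore have no first-order effect. Thus, for $s\neq t$, the perturbation reaches $\tilde\psi_t$ only through $\tilde\alpha_s$ if $s<t$, and only through $\tilde\beta_{s-1}$ if $s>t$.

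The $U$-factor of that message is obtained by summing out $(v,v')$ with weights proportional to $\nu_s^V$. It therefore depends on $h$ only through $\nu_s^Vh$. Similarly, the $V$-factor depends only on $\nu_s^Uh$. Both averages are unchanged if we replace $h$ by $\Pi_{\nu_s}h$.

After this replacement, the perturbation is, up to $O(\varepsilon^2)$, a product of one factor for each chain. The chains remain independent, and every projection is exact. The derivative is then that of exact inference, which is the stated covariance. ∎

Now take $h=ab$, with $a\in\mathcal A^U$ and $b\in\mathcal B$ of unit norm. Let a bar denote the mean given $Y$, and let $\hat a_s,\hat b_s$ be the means under $\nu_s$. Put
$$A_{ts}=E[\bar a_t\bar a_s],\quad A'_{ts}=E[a_t\hat a_s],\quad B_{ts}=E[\bar b_t\bar b_s],\quad B'_{ts}=E[b_t\hat b_s],\quad C_{ts}=E[b_tb_s].$$

**Lemma 3** *For both algorithms, $J$ maps $\mathcal A^U\oplus\mathcal A^V$ into itself, and*
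$$\langle h,Jh\rangle=1+\frac1N\sum_t\sum_{t<s\le N_t}A'_{ts}C_{ts}+O(q),\tag{3}$$
*uniformly in $N$ and $w$.*

**Proof.** Directions $f\in\mathcal A^U$ are additive, so the projections leave them unchanged. By independence of the chains,
$$E\operatorname{Cov}(a_tb_t,f_s\mid Y)=E[\bar b_t]\,E\operatorname{Cov}(a_t,f_s\mid Y)=0.$$
The same argument applies to $f\in\mathcal A^V$, using $E[\bar a_t]=0$. So $Jf$ is orthogonal to $\mathcal C$, which proves the first claim.

For $h=ab$, the function $\Pi_{\nu_s}h$ is $a\hat b_s+\hat a_sb$ plus a constant. Its contribution in Lemma 2, with $g=h$, is
$$\bar b_t\hat b_s\operatorname{Cov}(a_t,a_s\mid Y)+\bar a_t\hat a_s\operatorname{Cov}(b_t,b_s\mid Y).$$
Take expectations, using independence and $E[a_ta_s]=0$ for $s\ne t$. We obtain the exact formula
$$E[\partial_h\tilde\psi_t(h)]=1-A_{tt}B_{tt}+\sum_{s\ne t}\big[A'_{ts}(C_{ts}-B_{ts})-A_{ts}B'_{ts}\big].\tag{4}$$
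For $s<t$ we have $A'_{ts}=0$, because $a_t$ has mean zero given the past. It remains to show that
$$\sum_s|A_{ts}|+\sum_{s>t}|A'_{ts}|\le K,\qquad |B_{ts}|\le Kq,\qquad |B'_{ts}|\le Kq.\tag{5}$$

For $s\neq t$ we have $A_{ts}=-E\operatorname{Cov}(a_t,a_s\mid Y)$, which decays exponentially by (F1). For $s>t$, the weighted algorithm has $A'_{ts}=A_{ts}$. The plain algorithm has $A'_{ts}=\operatorname{Cov}(a_t,E[\hat a_s\mid U_s])$, to which (F1) also applies.

By (F2), $|\bar b_t|\le K\xi^d$, where $d$ is the distance to the nearest report on $V$. Hence $E|\bar b_t|\le K\sum_jq\,\xi^{|j-t|}=O(q)$. In the same way, $\hat b_s$ differs by $O(q)$ in mean from its deterministic value in the absence of reports. Since $E[b_t]=0$, this proves (5). ∎

Only terms with $s>t$ survive in (3), so the leading error comes from the backward pass. Informally, a later observation of $U$ is explained either by the earlier value of $U$ or by $V$. The product message treats these competing explanations as independent. The E-step then sees apparent agreement between the chains, and the M-step strengthens the arc. We now show that the error has this sign for a natural class of chains.

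**Definition 1** A positive transition matrix is *persistent* if it is symmetric and positive semidefinite with rank at least two, or if it has the form $\rho I+(1-\rho)\mathbf 1\pi$ for a distribution $\pi$ and $0<\rho<1$.

The second form includes every positive two-state chain with positive autocorrelation. A persistent matrix has nonnegative eigenvalues, and its trace exceeds one.

**Theorem 4** *Let $P$ and $Q$ be persistent. There are $q_0,\delta>0$, depending only on $P$, $Q$ and the observation matrices, with the following property. For all $0<q<q_0$, $N\ge2$ and $w\ge1$, the derivative $J$ of the plain algorithm has an eigenvalue with real part at least $1+\delta$. Thus the true model is unstable for this algorithm, while it is locally attracting for exact EM.*

**Proof.** By Lemma 3, $J$ is block triangular, so it suffices to consider its diagonal block $J_{\mathcal C}$. We compute the trace of this block by summing (3) over orthonormal bases of $\mathcal A^U$ and $\mathcal B$. Fix $s=t+k\le N_t$ with $k\geq1$. First,
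$$\sum_bC_{ts}=\operatorname{tr}Q^k-1\ge0 .$$

Next, let $U$ have $n$ values and stationary law $\pi$. Let $W=(Y^U_s,\dots,Y^U_{N_t})$, and define
$$\varphi(u)=\frac{\Pr[U_s=u\mid W]}{\pi(u)},\qquad \zeta=\frac1n\sum_u(P\varphi)(u).$$
For a function $f$ on the values of $U$, let $Df(u,u')=f(u')-Pf(u)$, an element of $\mathcal A^U$. By Bayes' rule,
$$E[a_t\mid W]=\langle a,DP^k\varphi\rangle,\qquad \hat a_s=\Big\langle a,\frac{D\varphi}{n\,\pi(u)\,\zeta}\Big\rangle .$$
Parseval's identity now gives
$$\sum_aA'_{ts}=E\Big[\frac1{n\zeta}\sum_u\operatorname{Cov}_{P(u,\cdot)}(\varphi,P^k\varphi)\Big].\tag{6}$$

If $P$ is symmetric, then $\pi$ is uniform and $\zeta=1$. The bracket equals $\sum_u\pi(u)\,\varphi(u)\,[P^k(I-P^2)\varphi](u)$, which is nonnegative.

If $P=\rho I+(1-\rho)\mathbf 1\pi$, then $P^k\varphi$ is $\rho^k\varphi$ plus a constant. Also $P(u,\cdot)\ge(1-\rho)\pi$ and $\zeta\le1/\min\pi$. The bracket is therefore at least $\rho^k(1-\rho)(\min\pi)\operatorname{Var}_\pi\varphi$.

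In both cases (6) is nonnegative. For $k=1$ it is at least $E[F(\varphi)]$, for a fixed nonzero positive semidefinite quadratic form $F$. By Jensen's inequality,
$$E[F(\varphi)]\ge E\big[F\big(E[\varphi\mid Y^U_s]\big)\big]=:c .$$
The vectors $E[\varphi\mid Y^U_s=y]$ are the normalized columns of the observation matrix. Hence $c$ does not depend on $t$, $N$ or $w$. These columns span the whole space, so $c>0$.

Keeping only the $N-1$ terms with $k=1$, we obtain
$$\operatorname{tr}J_{\mathcal C}-\dim\mathcal C\;\ge\;\tfrac12c\,(\operatorname{tr}Q-1)-Kq .$$
For small $q$, the average real part of the eigenvalues thus exceeds one by a fixed amount. The claim about exact EM is Lemma 1. ∎

Note that $P$ and $Q$ may be arbitrarily close to rank one, so that rapid mixing alone does not ensure stability. Damping the updates does not help either, since $(1-\varepsilon)I+\varepsilon J$ also has an eigenvalue with real part above one.

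## 4 Sparse observations

An unstable fixed point might still have a good stable one beside it. We now show that the algorithm can move as far as the parameter space allows. The results of this section hold for a single finite sequence, for both the plain and the weighted algorithms, and with no assumption on how the observed values were generated.

Let $U_t,V_t\in\{-1,1\}$, with a uniform initial distribution and
$$P_\theta(u'\mid u,v)=\frac{1+u'(\rho u+\lambda v)}2,\qquad Q_\theta(v'\mid v)=\frac{1+rvv'}2 .$$
The coupling is $\lambda$. The persistence of $U$ is $\rho_+=\rho+\lambda$ when it agrees with $V$, and $\rho_-=\rho-\lambda$ otherwise.

Fix $0<\eta<\frac12$. We learn all three parameters $\theta=(\rho_+,\rho_-,r)$, with the M-step maximizing over the box $[0,1-\eta]^3$. This constraint says that each variable tends to keep its value, but not with certainty. Let $\Omega$ be the part of the box where $\rho_+-\rho_-\ge\eta$ and $r\ge\eta$.

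In the data, each entry $U_t$ or $V_t$ is either revealed exactly or missing.

**Definition 2** A revealed entry in slice $\tau$ is *$L$-isolated* if $\tau>L$ and no other entry is revealed in slices $\tau-L,\dots,\tau+L$. A data set with $R\ge1$ revealed entries is *$(L,\delta)$-sparse* if at least $\eta R$ of them belong to $U$, and at most $\delta R$ of them fail to be $L$-isolated.

Let $\sigma_t=\tilde\psi_t(\nabla_\theta\log T_\theta)$ be the contribution of slice $t$ to the gradient of the M-step objective. Write $(S_+,S_-,S_r)=\sum_t\sigma_t$.

**Lemma 5** *There are $L,\delta,c_0>0$, depending only on $\eta$, such that $S_+$, $-S_-$ and $S_r$ are all at least $c_0R$, for every $(L,\delta)$-sparse data set, every $w\ge1$ and every $\theta\in\Omega$.*

**Proof.** Let $(m,n)$ be the means of $U$ and $V$ under $\tilde\alpha_{t-1}$. Write the product of $\tilde\beta_t$ and the evidence at slice $t$ as a multiple of $(1+xu')(1+zv')$, with $x,z\in[-1,1]$. Then $\sigma_t=\nabla_\theta\log Z$, with the messages held fixed, where
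$$Z=1+x(\rho m+\lambda n)+zrn+xzr(\rho mn+\lambda).$$
We have $Z\ge4\min T_\theta\ge\eta^2$, so $|\sigma_t|\le K(|x|+|z|)$. When $m=n=0$,
$$\sigma_t=\frac{xz}{1+xzr\lambda}\Big(\frac r2,\,-\frac r2,\,\lambda\Big).\tag{7}$$

We first bound the messages far from any evidence. Across a slice with no evidence, the forward means become $(\rho m+\lambda n,\,rn)$. Their maximum absolute value thus contracts by a factor of $1-\eta$.

The unprojected backward message is $(1+x\rho u+x\lambda v)(1+zrv)$. Write $c\oplus d=(c+d)/(1+cd)$. The weighted projection has means
$$x'=\frac{\rho x}{1+\lambda x\,(n\oplus rz)},\qquad z'=\frac{\lambda x}{1+\rho xm}\oplus rz .\tag{8}$$
The plain projection is given by the same formulas with $m=n=0$. Since $\rho+\lambda\le1-\eta$, both $\rho/(1-\lambda)$ and $\lambda/(1-\rho)$ are at most $1-\eta$. The addition formula for $\tanh$ gives $|c\oplus d|\le|c|+|d|$. Hence
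$$|x'|\le(1-\eta)|x|,\qquad |z'|\le(1-\eta)(|x|+|z|).$$
After $k$ steps without evidence, $|x|+|z|\le(k+2)(1-\eta)^k$.

Charge each $\sigma_t$ to an entry of the first slice $\tau\ge t$ that contains evidence. If there is no such $\tau\le N_t$, then $x=z=0$ and $\sigma_t=0$. Otherwise $|\sigma_t|\le K(k+2)(1-\eta)^k$, where $k=\tau-t$. Each entry therefore receives a total charge of norm at most some $K_1$. Moreover, given $\varepsilon>0$, there is $k_0\ge1$ such that its charges with $k>k_0$ total at most $\varepsilon/2$.

Consider an $L$-isolated entry at $\tau$. As $L\to\infty$, the means of $\tilde\beta_\tau$ and of $\tilde\alpha_{\tau-k_0-1},\dots,\tilde\alpha_{\tau-1}$ tend to zero, uniformly over the data, $w$ and $\Omega$. Both $\nabla_\theta\log Z$ and (8) are uniformly continuous. So, for large $L$, the charges with $k\le\min(k_0,w)$ are within a total of $\varepsilon/2$ of their values when all these means are zero. There are two cases.

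- For an entry of $V$, the recursion starts from $(x,z)=(0,\pm1)$. Then $x$ stays zero, and all terms (7) vanish.
- For an entry of $U$, it starts from $(\pm1,0)$. By (8), $xz\ge0$ at every step, and $xz=\rho\lambda$ at $k=1$. On $\Omega$ we have $\rho\ge\lambda\ge\eta/2$. Thus (7) contributes at least $c_1=\eta^3/16$ to each of $S_+$, $-S_-$ and $S_r$.

There are at least $(\eta-\delta)R$ isolated entries of $U$. Each of the three sums is therefore at least
$$R\,\big[(\eta-\delta)c_1-\varepsilon-\delta K_1\big].$$
Choose $\varepsilon=\eta c_1/4$, and choose $\delta$ so that $\delta(c_1+K_1)\le\eta c_1/4$. The claim follows with $c_0=\eta c_1/2$. ∎

**Theorem 6** *Let $L$ and $\delta$ be as in Lemma 5. Run either algorithm, with any lookahead $w\ge1$, on any $(L,\delta)$-sparse data set. From every starting point in $\Omega$, it reaches*
$$(\rho_+,\rho_-,r)=(1-\eta,\;0,\;1-\eta)$$
*within $O_\eta(N/R)$ iterations, and remains there.*

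**Proof.** Each parameter $\theta_i$ is the mean of a $\pm1$ variable. These variables are $U_{t-1}U_t$ given agreement, the same given disagreement, and $V_{t-1}V_t$. The M-step objective is separable and concave. Its unconstrained maximizer is $\theta_i+(1-\theta_i^2)S_i/n_i$, where $n_i\le N$ is the corresponding expected count, which is positive because $S_i\neq0$. The constrained maximizer is obtained by clipping.

By Lemma 5, each iteration raises $\rho_+$ and $r$, and lowers $\rho_-$, by at least $\eta c_0R/N$, until the coordinate reaches its bound. These moves stay inside $\Omega$. ∎

Replacing $V$ by $-V$ shows that starting points with $\rho_--\rho_+\ge\eta$ and $r\ge\eta$ reach $(0,1-\eta,1-\eta)$. Together, the two regions cover all but an $O(\eta)$ fraction of the box.

For example, suppose that each entry is revealed independently with probability $p$. As $N\to\infty$, the fraction of revealed entries belonging to $U$ tends to $\frac12$. The fraction that are not isolated tends to $1-(1-p)^{4L+1}$. For small fixed $p$, the theorem thus applies almost surely to all sufficiently long sequences.

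Such data determine the true parameters, which can be estimated consistently by counting over consecutive fully revealed slices. Yet even if the chains are independent, the algorithm concludes that $U$ copies $V$ as strongly as the constraints allow.

## 5 Iterated propagation

Murphy and Weiss [12] found that inference often improves when the forward and backward passes are repeated. We now consider the fixed points of this iteration, as part of the larger family of *power expectation propagation* methods [11, 17]. We return to the setting of Section 2, with $w=\infty$.

Fix $\gamma\ge0$. At slice $t$, replace $T_\theta$ by a positive surrogate $m_t=m_t^U(u,u')\,m_t^V(v,v')$. Let $\mu_t$ be the two-slice posterior in the resulting model, in which the chains are independent. The belief used for the ESS is
$$\tilde\psi_t\propto\mu_t\cdot(T_\theta/m_t)^\gamma .$$
The surrogates are required to satisfy
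$$\Pi_{\mu_t}\big[\ell_\gamma(T_\theta/m_t)\big]=0\quad\text{for all }t,\tag{9}$$
where $\ell_\gamma(z)=(z^\gamma-1)/\gamma$ and $\ell_0=\log$.

For $\gamma>0$, condition (9) says that $\tilde\psi_t$ and $\mu_t$ have the same marginal on each chain, and it fixes the scale of $m_t$. The case $\gamma=1$ is loopy belief propagation on two-slice clusters, as in [12]. For $\gamma=0$, we obtain the structured mean-field equations of the kind used in [7].

At $\theta^*$, the choice $m_t=T_{\theta^*}$ solves (9) and gives exact beliefs. We use the continuation of this solution to nearby $\theta$.

**Lemma 7** *The solution $m_t=T_{\theta^*}$ has a unique smooth continuation near $\theta^*$. The derivative $J_\gamma$ of the resulting EM map is symmetric, and*
$$\langle h,J_\gamma h\rangle=\frac1NE\Big[\operatorname{Var}\Big(\Pi\sum_th_t\,\Big|\,Y\Big)+\gamma\sum_t\operatorname{Var}(h_t-\Pi h_t\mid Y)\Big].\tag{10}$$
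*Here $\Pi$ is the orthogonal projection, under the true posterior, onto sums of a function of the $U$-path and a function of the $V$-path.*

**Proof.** Regard (9) as an equation for the additive functions $\log m_t$. At the base point $\ell_\gamma(T_\theta/m_t)=0$, so the variation of $\mu_t$ has no first-order effect on (9). The linearized equation is $\Pi_{\mu_t}h-\partial_h\log m_t=0$. The implicit function theorem therefore applies, for each of the finitely many possible $Y$.

The two paths are independent given $Y$, so $(\Pi_{\mu_t}h)_t=\Pi h_t$. Differentiating the belief gives
$$\partial_h\tilde\psi_t(g)=\operatorname{Cov}\Big(g_t,\;\sum_s\Pi h_s+\gamma(h_t-\Pi h_t)\;\Big|\;Y\Big).$$
Substitute this into (1). Since $\Pi$ is an orthogonal projection that fixes constants, the result is symmetric in $g$ and $h$, and equals (10) when $g=h$. ∎

By the *binary model* we mean the true model with $P(u,u')=(1+\rho uu')/2$ and $Q(v,v')=(1+rvv')/2$, where $0<\rho,r<1$. Its sensors independently reveal $U_t$ with probability $p\in(0,1)$ and $V_t$ with probability $q$.

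**Theorem 8**

*(a) For $\gamma=0$, the true model is locally attracting for all positive $P$ and $Q$, all $q>0$ and all $N\ge2$. The spectral radius of $J_0$ is at most that of $J_{\rm ex}$.*

*(b) For $\gamma\ge1$, and also for the weighted algorithm with full lookahead, every binary model is unstable when $q$ is small enough and $N$ is large enough.*

*(c) For each $\gamma\in(0,1)$ and $p\in(0,1)$, the conclusion of (b) holds when $\rho$ and $r$ are close enough to one.*

*In (b) and (c), the threshold on $q$ does not depend on $N$.*

**Proof.** Projection does not increase variance. Comparing (10) with (2) gives $0\preceq J_0\preceq J_{\rm ex}$, and (a) follows from Lemma 1.

For the other parts, let $h=ab$, where
$$a(u,u')=\frac{\sqrt{1-\rho^2}\;u'}{1+\rho uu'},\qquad b(v)=v .$$
Both have unit norm. We have $h_t-\Pi h_t=(a_t-\bar a_t)(b_t-\bar b_t)$. So, by (10), $N\langle h,J_\gamma h\rangle$ equals
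$$\sum_{t,s}\big[B_{ts}(\mathbf 1_{t=s}-A_{ts})+A_{ts}(C_{ts}-B_{ts})\big]+\gamma\sum_t(1-A_{tt})(1-B_{tt}).$$
Using (5) and $C_{ts}=r^{|t-s|}$, we obtain, uniformly in $N$,
$$\langle h,J_\gamma h\rangle=1+\frac1N\sum_{t\ne s}A_{ts}\,r^{|t-s|}-\frac{1-\gamma}N\sum_t(1-A_{tt})+O(q).\tag{11}$$

We now compute $A_{ts}$ conditionally on the times at which $U$ is revealed. Let $\tau$ and $\tau+L$ be consecutive such times. For $t=\tau+L-i$ with $0\le i<L$, Bayes' rule gives
$$\bar a_t=\frac{\sqrt{1-\rho^2}\,\rho^{i}\,U_{\tau+L}}{1+\rho^LU_\tau U_{\tau+L}} .$$
Two slices of this gap, with offsets $i$ and $j$, therefore contribute $(1-\rho^2)\rho^{i+j}/(1-\rho^{2L})$. In particular, the diagonal contributions of each gap sum to one. Slices $t\le\tau<s$ contribute zero, since $\bar a_t$ depends only on the data up to $\tau$, and $a_s$ has mean zero given those data.

The expected number of gaps of length $L$ is $(N-L)_+\,p^2(1-p)^{L-1}$. The two end pieces contribute $O(1)$ in expectation, since their lengths have bounded second moments. Hence, as $N\to\infty$, we have $\frac1N\sum_tA_{tt}\to p$, and $\frac1N\sum_{t\neq s}A_{ts}r^{|t-s|}$ tends to
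$$\Phi=\sum_{L\ge2}p^2(1-p)^{L-1}\,\frac{1-\rho^2}{1-\rho^{2L}}\sum_{\substack{0\le i,j<L\\ i\ne j}}\rho^{i+j}r^{|i-j|}\;>\;0 .$$
Neither convergence involves $q$. Apart from its $O(q)$ term, the right side of (11) thus tends to
$$1+\Phi-(1-\gamma)(1-p).\tag{12}$$
As $J_\gamma$ is symmetric, it has an eigenvalue at least $\langle h,J_\gamma h\rangle$. For $\gamma\ge1$, the value (12) exceeds one, as required in (b).

For the weighted algorithm, $J$ commutes with the separate sign changes $U\mapsto-U$ and $V\mapsto-V$. Up to scale, $h$ is the only direction that is odd under both, so it is an eigenvector. By (3), with $A'_{ts}=A_{ts}$, its eigenvalue is $1+\Phi/2+o(1)+O(q)$ as $N\to\infty$. This completes (b).

Finally, let $\rho,r\to1$. The factor multiplying $p^2(1-p)^{L-1}$ in $\Phi$ tends to $L-1$. By Fatou's lemma,
$$\liminf\Phi\ge\sum_Lp^2(1-p)^{L-1}(L-1)=1-p .$$
The lower limit of (12) is therefore at least $1+\gamma(1-p)>1$, which proves (c). ∎

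Formula (10) shows where the instability comes from. The exact derivative contains the full posterior variance of $\sum_t(h_t-\Pi h_t)$. Mean field drops all of this variance, which can only reduce the derivative. Belief propagation keeps the variance of each term and drops the covariances between terms. When these covariances are negative, it overestimates the missing information, and its estimate can exceed the information in the complete data.

## 6 Conclusion and extensions

We have shown that exact inference at the true model does not ensure that approximate EM stays near that model. With product messages, a small hypothesized coupling can generate its own supporting evidence. In our sparse binary setting, it grows until it meets the constraints.

The closest negative results that we know are those of Heinemann and Globerson [9] and Pitkow et al. [13]. They show, for fully observed Markov networks, that some marginals cannot be reproduced by stable fixed points of belief propagation. In our setting, the approximation reproduces the true posterior exactly, and it is the learning iteration that fails. Battistin et al. [1] observed divergence of EM with belief propagation in simulations of kinetic Ising models with hidden spins; we do not know whether the same mechanism is responsible. Differentiating a message-passing algorithm, as we do in Lemmas 2 and 7, is the method of linear response [16].

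Boyen and Koller [2] expected their method to outperform the variational one on structured models. Theorems 4 and 8 identify a highly structured case where the order is reversed. This does not make variational EM preferable in general, as it has biases of its own when its approximation is inexact [15].

Our local results concern two clusters, known sensors and the limit of many sequences. The instability is proved for rarely observed parents, and we have not tried to optimize the thresholds. Our results are therefore consistent with the good performance reported in [2].

One way to retain the product filter is to maximize the likelihood of its own predictions, by differentiating through the approximation in the spirit of [6]. These predictions are normalized, and are exact at an independent true model. That model is therefore a global maximizer of the expected objective. It would be interesting to find an EM-like update for this objective, and to determine how the effect shown here influences the learning of structure.
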